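# The Computational Breakdown Point of Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This is a study of how many outliers dictionary learning can tolerate. Clean samples are noisy combinations of about $k$ columns of a random $m\times d$ matrix, with $d$ polynomial in $m$, and a fraction $\varepsilon$ of them is corrupted. We first prove that empirical risk minimization with any bounded Moreau envelope recovers the dictionary for every $\varepsilon<1/2$, which is optimal. We then show that efficient algorithms face a different limit. For nearly linear sparsity, $k=m^{1-o(1)}$, and $d=m^\gamma$ with $\gamma>2$, there is a transition at

$$\varepsilon = k/\sqrt d .$$

Below it by any power of $m$, we recover the dictionary in polynomial time. Above it by any power of $m$, no statistical query algorithm of polynomial complexity finds a vector correlated with even one atom. A vanishing fraction of outliers therefore makes a tractable problem intractable in this model, while it remains statistically solvable. Above the transition we give an algorithm whose running time $m^{O(\log m/\log(m/k))}$ has an exponent of the same order as the lower bound.

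## 1. Introduction

Dictionary learning goes back to models of the visual cortex (Olshausen & Field, 1997). Given points $X_1,\dots,X_n\in\mathbb R^m$, one looks for a matrix whose columns, the atoms, represent each point sparsely. Let $\mathfrak D$ be the set of $m\times d$ matrices with unit-norm columns. Empirical risk minimization (ERM) selects $D\in\mathfrak D$ by minimizing

$$\mathcal R_n(D)=\frac1n\sum_{i=1}^n f_D(X_i),\qquad f_D(x)=\inf_{b\in\mathbb R^d}\; e_h\big(\|x-Db\|/\lambda\big)+g(b). \tag{1}$$

Here $g$ promotes sparsity, $\lambda$ is a scale, and

$$e_h(s)=\inf_{u\in\mathbb R}\tfrac12(s-u)^2+h(u)$$

is the Moreau envelope of a function $h$.

These losses are used because they are believed to resist outliers. Georgogiannis (2018) studied their generalization error. His Remark 1 leaves open their robustness, and points to the gap between the theory and the performance of algorithms. Two questions arise. What fraction of outliers does the minimizer of (1) withstand? Can an efficient algorithm, based on (1) or on anything else, withstand as many?

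Section 3 answers the first question: the fraction is $1/2$. Section 4 gives a negative answer to the second in the statistical query (SQ) model, where slightly more than a fraction $k/\sqrt d$ of outliers hides the whole dictionary. Section 5 shows that this threshold is the right one, by giving a polynomial-time algorithm below it. Section 6 treats the running time above the threshold. All proofs are in Appendix A.

### 1.1. Related Work and Contribution

Without outliers, the model considered here is tractable. When the coefficients are independent, cumulants and tensor decomposition handle any polynomial overcompleteness in polynomial time (Goyal et al., 2014; Bhaskara et al., 2014). Barak et al. (2015), Ma et al. (2016) and Schramm & Steurer (2017) allow dependent coefficients. Their notion of robustness concerns errors in a moment tensor, not corrupted samples.

With outliers, Gribonval et al. (2015) prove that the $l_1$-penalized cost has a local minimum near the true dictionary when the outliers have limited energy. Bhaskara & Tai (2019) obtain small reconstruction error with an enlarged dictionary, without recovering the atoms. Lai et al. (2016) and Kothari & Steurer (2017) give outlier-robust algorithms for independent component analysis with linearly independent columns, hence for $d\le m$.

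Conflicts between robustness and efficiency are known elsewhere. Hardt & Moitra (2013) find a threshold for the recovery of a single subspace. Diakonikolas et al. (2017b) show that efficient SQ algorithms lose a factor $\sqrt{\log(1/\varepsilon)}$ in robust Gaussian mean estimation.

Our main contribution is the threshold $k/\sqrt d$, with bounds on both sides of it. The loss it describes is polynomial in the tolerable fraction of outliers, and the passage is from nearly perfect recovery to none. To our knowledge, neither side of this threshold appears in the literature.

## 2. Preliminaries and the Models of Corruption

Fix $\gamma>1$ and let $m\to\infty$. Throughout,

$$d=\lceil m^\gamma\rceil,\quad \sqrt m\le k\le m,\quad \theta=\frac kd,\quad \kappa=\frac km,\quad \delta=\frac{k}{\sqrt d},\quad 0\le\sigma^2\le\kappa .$$

The true dictionary $A$ has independent $N(0,1/m)$ entries. Its columns are $A_j$, and $\bar A\in\mathfrak D$ has columns $\bar A_j=A_j/\|A_j\|$. A clean sample is

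$$X=Aa+\sigma G. \tag{2}$$

Here $G\sim N(0,I_m)$, and the independent coefficients $a_j$ equal $+1$ and $-1$ with probability $\theta/2$ each, and $0$ otherwise. We write $\mu_A$ for the law of $X$ given $A$, and $\mu f$ for $\int f\,d\mu$. The numerical parameters are known to the learner.

Positive constants $c,C$, and those hidden in $O(\cdot)$, may depend on $\gamma$ and on the other fixed parameters of a statement. "With high probability" means with probability $1-o(1)$ over $A$, the sample and any internal randomness. Norms of vectors and tensors are Euclidean. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

By standard Gaussian tail bounds, with high probability

$$\big|\|A_j\|^2-1\big|\le m^{-1/3},\qquad |\langle A_i,A_j\rangle|\le m^{-1/3}\ \ (i\ne j),\qquad \|A\|^2\le 5d/m. \tag{3}$$

**Definition 1** (recovery error). For $D\in\mathfrak D$ with columns $D_i$,

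$$\operatorname{err}(D)=\frac1d\sum_{j=1}^d\min_i\big(1-\langle D_i,\bar A_j\rangle^2\big).$$

Under (3), $\operatorname{err}(D)=o(1)$ means that, up to signs and order, all but $o(d)$ columns of $D$ are within $o(1)$ of those of $\bar A$.

**Definition 2** (corruption). A sample of size $n$ is *$\varepsilon$-corrupted* if an adversary, who knows $A$ and the clean sample, has replaced at most $\varepsilon n$ points by arbitrary ones. An *$\varepsilon$-contamination* of $\mu_A$ is a mixture $(1-\varepsilon)\mu_A+\varepsilon\nu$, where $\nu$ is a probability measure.

Our positive results hold under corruption. The lower bound uses only contamination.

**Definition 3** (SQ algorithm; Kearns, 1998; Feldman et al., 2017). An SQ algorithm with tolerance $\tau$ accesses a distribution $\mu$ by adaptively choosing measurable functions $f:\mathbb R^m\to[-1,1]$. For each one it receives an arbitrary number within $\tau$ of $\mu f$. Its complexity is the maximum of $1/\tau$ and the number of queries.

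We use two standard facts (Janson, 1997). Let $H_\alpha$ be the orthonormal Hermite basis for $N(0,vI_m)$.

- If $X,X'\sim N(0,vI_m)$ are jointly Gaussian with cross-covariance $\rho vI_m$, then $\mathbb E H_\alpha(X)H_\beta(X')=\rho^{|\alpha|}1_{\{\alpha=\beta\}}$.
- (Hypercontractivity.) A polynomial $P$ of degree at most $r$ in Gaussian variables satisfies $\|P\|_{L^q}\le(q-1)^{r/2}\|P\|_{L^2}$ for $q\ge2$.

## 3. The case of a bounded Moreau envelope and $\varepsilon<1/2$

Let $h$ be even, lower semicontinuous and non-decreasing on $[0,\infty)$, with $h(0)=0$ and $B:=\sup h\in(0,\infty)$. The basic example is $h(u)=\frac12 1_{\{u\neq0\}}$, whose envelope is $\frac12\min\{s^2,1\}$. Let $g$ be $0$ on

$$\mathcal C=\{b\in\mathbb R^d:\ \|b\|_1\le(1+m^{-1/5})k,\ \ \|b\|_\infty\le2\}$$

and $+\infty$ elsewhere. In this section we assume

$$k=o(m/\log m),\qquad \lambda\ge1,\qquad \sigma\sqrt m=o(\lambda),\qquad \lambda=o(\sqrt k). \tag{4}$$

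Such a $\lambda$ exists whenever $\sigma^2=o(\kappa)$, that is, whenever the noise has smaller order than the signal.

**Theorem 1.** *Assume (4), fix $\varepsilon<1/2$, and let $n\ge md\log^2m$. With high probability, for every $\varepsilon$-corruption of the sample, every minimizer $\hat D\in\mathfrak D$ of (1) has $\operatorname{err}(\hat D)=o(1)$.*

The minimization runs over all of $\mathfrak D$, with no coherence constraint, and the outliers may have any magnitude. The value $1/2$ cannot be improved by any estimator. Indeed, the adversary can replace half of the sample by points generated from an independent dictionary, and $d$ columns cannot approximate both dictionaries.

The theorem rests on an all-or-nothing property of the population risk $\mathcal R(D)=\mu_Af_D$.

**Proposition 1.** *Assume (4) and fix $\eta\in(0,1/3)$. Uniformly over $A$ satisfying (3),*

$$\mathcal R(\bar A)=o(1),\qquad \inf\{\mathcal R(D):\ \operatorname{err}(D)\ge3\eta\}\ge B-o(1).$$

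## 4. The case of a fraction of outliers above $k/\sqrt d$

In this section and the next, $\gamma>2$, so that $\delta\le m^{-c}$.

**Theorem 2.** *Fix $\zeta>0$ and let $m^{\zeta}k/\sqrt d\le\varepsilon\le1/2$. Put*

$$q=\max\{m/k,\ \log^2m\},\qquad t=\Big\lfloor\frac{\zeta\log m}{2\log(4q)}\Big\rfloor,$$

*and suppose $t\ge1$. For large $m$ there are $\varepsilon$-contaminations $\mu'_A$ of $\mu_A$, and a distribution $Q$ not depending on $A$, such that*

$$\mathbb E_A\,|\mu_A'f-Qf|\le m^{-t/5}\qquad\text{for every measurable } f:\mathbb R^m\to[-1,1]. \tag{5}$$

*Consequently, for every SQ algorithm of complexity at most $m^{t/15}$, there are valid answers for $\mu'_A$ under which, with high probability, its output $D\in\mathfrak D$ satisfies*

$$\max_{i,j}|\langle D_i,\bar A_j\rangle|\le m^{-1/3}.$$

If $k=m^{1-o(1)}$, then $t\to\infty$ and the bound is superpolynomial. The proof has three steps.

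1. Given the number of active atoms, the moments of $X$ up to degree $t$ are those of a Gaussian measure multiplied by $1+p$, for a polynomial $p$. Each atom contributes about $k/d$ to $p$. These contributions are nearly orthogonal, so $p$ has norm about $\sqrt d\cdot k/d=k/\sqrt d$.
2. The outliers receive density proportional to $\varepsilon-(1-\varepsilon)p$ relative to the same Gaussian. This cancels the low moments of all atoms at once. Hypercontractivity shows that the density is almost never negative.
3. What remains has degree above $t$, and a fixed query is almost orthogonal to it for most $A$.

Steps 1 and 3 are made precise by the next lemma. Call an integer $K$ *typical* if $k/2\le K\le2k$. Let $\mu_{A,K}$ be the law of (2) given that exactly $K$ coefficients are nonzero. Let $Q_K=N(0,v_KI_m)$ with $v_K=K/m+\sigma^2$, and let $H_\alpha$ be its Hermite basis. For an integer $1\le t\le m$, define

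$$p_{A,K}=\sum_{1\le|\alpha|\le t}(\mu_{A,K}H_\alpha)\,H_\alpha .$$

Then

$$\mu_{A,K}P=Q_K\big((1+p_{A,K})P\big)\qquad\text{for every polynomial $P$ of degree at most } t. \tag{6}$$

**Lemma 1.** *For typical $K$ and measurable $f$ with $|f|\le1$, and with $C$ independent of $t$,*

$$\mathbb E_A\,Q_K(p_{A,K}^2)\le C\,(4m/k)^t\,\delta^2, \tag{7}$$

$$\mathbb E_A\Big[\mu_{A,K}f-Q_K\big((1+p_{A,K})f\big)\Big]^2\le C\Big(\frac{2(t+1)}k\Big)^{t+1}. \tag{8}$$

Proposition 1 and Theorem 2 together show that the Moreau envelope objective cannot be optimized even crudely by statistical queries.

**Corollary 1.** *Assume (4) and the hypotheses of Theorem 2, with $\varepsilon=o(1)$. With high probability, $\inf_D\mu'_Af_D=o(1)$, whereas the output $D$ in Theorem 2 has $\mu'_Af_D=B-o(1)$.*

**Remark 1.** Theorem 2 is unconditional, but it concerns only the SQ model. That model covers methods driven by approximate averages, such as moment methods and gradient descent with bounded gradients. It does not cover all algorithms, and predictions based on matching moments can fail (Jia & Vijayaraghavan, 2026). Note, however, that the theorem allows $\sigma^2=\kappa$, where the noise is as large as the signal.

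## 5. The case of a fraction of outliers below $k/\sqrt d$

**Theorem 3.** *Let $k=m^{1-o(1)}$, fix $\zeta>0$, and let $\varepsilon\le m^{-\zeta}k/\sqrt d$. There is a polynomial-time algorithm that, given an $\varepsilon$-corrupted sample of polynomial size, returns with high probability a dictionary $\hat D$ with $\operatorname{err}(\hat D)\le m^{-c}$.*

Let $L_0$ be the least multiple of $4$ with $L_0\ge12\gamma+4$. The algorithm uses $L=L_0$ and the features

$$\phi(x)=(x_{i_1}\cdots x_{i_L})_{i_1<\dots<i_L}.$$

On the corrupted points $X_1',\dots,X_n'$ it proceeds as follows.

1. Find weights $w\in[0,1]^n$ with $\sum_iw_i\ge(1-\varepsilon)n$ that minimize, to within $\delta$, the largest eigenvalue of $\frac1n\sum_iw_i\phi(X'_i)\phi(X'_i)^\top$. This is a semidefinite program.
2. Form the symmetric tensor $T$ of order $L$ whose entries at distinct indices are given by $\frac1{\theta n}\sum_iw_i\phi(X'_i)$. Set its other entries to zero.
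3. Decompose $T$ by the next lemma.

**Lemma 2.** *Assume (3), and let $L$ be a multiple of $4$ with $L_0\le L\le\log m$. For each $c>0$ there is $c'>0$ with the following property. From any tensor $T$ with*

$$\Big\|T-\sum_jA_j^{\otimes L}\Big\|^2\le m^{-c}d,$$

*one can compute in time $m^{O(L)}$ a dictionary $\hat D$ that satisfies $\operatorname{err}(\hat D)\le m^{-c'}$ with high probability. This holds for every $\gamma>1$.*

The two sides of the threshold meet because both come from (7). The mean of $\phi(X)$ has norm of order $\delta$. By (7), its second moment matrix is within about $\delta$ of a multiple of the identity. Step 1 therefore estimates the mean with error about $\sqrt{\varepsilon\delta}$, which is below the signal precisely when $\varepsilon\ll\delta$.

**Example 1.** Take $d=m^3$, $k=m/\log^2m$ and $\sigma^2=o(\kappa)$. ERM with the truncated quadratic loss tolerates $49\%$ outliers. A fraction $m^{-0.51}$ can be handled in polynomial time. A fraction $m^{-0.49}$ forces SQ complexity $m^{\Omega(\log m/\log\log m)}$.

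## 6. On the running time above the threshold

We return to arbitrary $\gamma>1$.

**Theorem 4.** *In each of the following cases, an algorithm given an $\varepsilon$-corrupted sample returns, with high probability, $\hat D$ with $\operatorname{err}(\hat D)\le m^{-c}$.*

*(i) If $\varepsilon\le\min\{c,\ m^{-\zeta}k^2/d\}$ for a fixed $\zeta>0$, its time and sample size are polynomial.*

*(ii) Let $k\le m/\log^Cm$ and $\ell=\log m/\log(m/k)$. If $\varepsilon\le c/\ell$, its time and sample size are $m^{O(\ell)}$.*

In the range of part (ii), the integer $t$ of Theorem 2 has order $\ell$ whenever it is nonzero. The two exponents therefore agree up to a constant factor. In particular, sparsity $k\le m^{1-\Omega(1)}$ permits a constant fraction of outliers in polynomial time, at every polynomial overcompleteness.

Part (i) completes the picture for $k=m^{1-o(1)}$. It tolerates a constant fraction of outliers when $\gamma<2$, and every fraction $m^{-\Omega(1)}$ when $\gamma=2$. Thus the gap opens when the number of atoms passes $m^2$.

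## 7. Conclusions

Bounded Moreau envelopes have the best possible breakdown point, $1/2$, in the model (2). At nearly linear sparsity, the fraction of outliers that can be handled efficiently is $\min\{1,k/\sqrt d\}$, up to factors $m^{o(1)}$. This means that polynomial-time algorithms exist below that value, and that SQ algorithms of polynomial complexity fail above it. It remains open to derive the lower bound for all algorithms from a standard hardness assumption, and to describe the behaviour inside the $m^{o(1)}$ window.

## A. Proofs

### A.1. Proofs of Proposition 1 and Theorem 1

For $s\ge0$ we have

$$\min\{s^2/8,\ h(s/2)\}\le e_h(s)\le\min\{s^2/2,\ B\}.$$

Hence $e_h(s)\to0$ as $s\to0$, and $e_h(s)\to B$ as $s\to\infty$. Also, $\sqrt{2e_h}$ is an infimum of $1$-Lipschitz functions, so $e_h$ is $\sqrt{2B}$-Lipschitz.

*The true dictionary.* Put $b_j=a_j\|A_j\|$. By Chebyshev's inequality and $k\ge\sqrt m$, we have $b\in\mathcal C$ with high probability. Moreover, $\|X-\bar Ab\|/\lambda=\sigma\|G\|/\lambda\to0$ in probability. Thus $\mathcal R(\bar A)=o(1)$.

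*Other dictionaries.* Let $\operatorname{err}(D)\ge3\eta$ and

$$Z=\{j:\ \max_i|\langle D_i,\bar A_j\rangle|\le1-\eta\}.$$

Since $\operatorname{err}(D)\le|Z|/d+2\eta$, we have $|Z|\ge\eta d$. We separate $X$ from $D\mathcal C$ by the vector

$$V=\sum_jw_ja_jA_j,\qquad w_j=1+\eta1_{\{j\in Z\}}.$$

The choice of weights gives $w_j|\langle D_i,A_j\rangle|\le\|A_j\|\le1+m^{-1/3}$ for all $i,j$.

Fix $i$ and let $S_i=\{j:|\langle D_i,A_j\rangle|>\log^{-2}m\}$. By (3), any $\lfloor2\log^4m\rfloor+1$ columns of $A$ have a Gram matrix of norm at most $2$. Hence $|S_i|\le2\log^4m$.

Let $N_i$ count the $j\in S_i$ with $a_j\ne0$. These indices contribute at most $(1+m^{-1/3})N_i$ to $|\langle D_i,V\rangle|$, and

$$\mathbb E(N_i-1)_+\le|S_i|^2\theta^2=o(\theta).$$

The indices outside $S_i$ contribute a sum $Y_i$ of independent centred terms. Each term is bounded by $2\log^{-2}m$, and the total variance is at most $4\theta\|A\|^2\le20\kappa=o(1/\log m)$. Bernstein's inequality gives $\mathbb P(|Y_i|>\eta^2/8)=m^{-\omega(1)}$. Since $|Y_i|\le2d$, for large $m$,

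$$\mathbb E\big(|\langle D_i,V\rangle|-1-\eta^2/4\big)_+\le2\,\mathbb E(N_i-1)_++\mathbb E(|Y_i|-\eta^2/8)_+=o(\theta).$$

Sum over $i$ and apply Markov's inequality. With high probability,

$$\sup_{b\in\mathcal C}\langle Db,V\rangle\le(1+\eta^2/4)(1+m^{-1/5})k+2\sum_i\big(|\langle D_i,V\rangle|-1-\eta^2/4\big)_+\le\big(1+\eta^2/4+o(1)\big)k .$$

On the other hand,

$$\mathbb E\langle X,V\rangle=\theta\sum_jw_j\|A_j\|^2\ge(1+\eta^2-o(1))k .$$

The diagonal terms and the noise contribute $O(k)$ to the variance of $\langle X,V\rangle$. The off-diagonal terms contribute $O(\theta^2d^2m^{-2/3})=o(k^2)$. So, with high probability,

$$\langle X-Db,V\rangle\ge\eta^2k/2\qquad\text{for all } b\in\mathcal C.$$

Because $\mathbb E\|V\|^2=O(k)$ and $\lambda=o(\sqrt k)$, it follows that $\operatorname{dist}(X,D\mathcal C)/\lambda\to\infty$ in probability. All estimates are uniform in $D$ and $A$. This proves Proposition 1.

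For Theorem 1 we use a covering argument as in Vainsencher et al. (2011). We have

$$\|f_D-f_{D'}\|_\infty\le2k\sqrt{2B}\max_i\|D_i-D_i'\|,$$

and $\mathfrak D$ has an $m^{-2}$-net in this metric with at most $(3m^2)^{md}$ elements. Hoeffding's inequality and $n\ge md\log^2m$ give $\sup_D|\mathcal R_n(D)-\mathcal R(D)|=o(1)$ on the clean sample, with high probability.

Corruption changes each empirical risk by at most $\varepsilon B$. The corrupted risk of $\bar A$ is therefore at most $\varepsilon B+o(1)$. That of every $D$ with $\operatorname{err}(D)\ge3\eta$ is at least $(1-\varepsilon)B-o(1)$, which is larger. Since $\eta$ is arbitrary, the theorem follows. ∎

### A.2. Proof of Lemma 1

Let $X=Aa+\sigma G$ and $X'=Aa'+\sigma G'$ be independent draws from $\mu_{A,K}$ with the same $A$. Condition on $a,a'$ and average over $A,G,G'$. Then $(X,X')$ is jointly Gaussian with marginals $Q_K$ and correlation

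$$\rho=\frac{\langle a,a'\rangle}{mv_K}.$$

Thus $|\rho|\le J/K\le1$, where $J$ is the size of the intersection of the two supports. For every measurable $F\in L^2(Q_K)$ with Hermite coefficients $\hat F(\alpha)$,

$$\mathbb E_A(\mu_{A,K}F)^2=\mathbb E\,F(X)F(X')=\sum_\alpha\hat F(\alpha)^2\,\mathbb E\rho^{|\alpha|}. \tag{9}$$

We have $\mathbb E\binom Jr\le\binom Kr(K/d)^r$. Expanding $e^J=(1+(e-1))^J$ gives

$$\sum_{r\ge1}\frac{\mathbb EJ^r}{r!}=\mathbb Ee^J-1\le e^{(e-1)K^2/d}-1\le C\delta^2. \tag{10}$$

There are at most $(2m)^r/r!$ indices $\alpha$ with $|\alpha|=r\le m$. Applying (9) to each $H_\alpha$ yields

$$\mathbb E_AQ_K(p_{A,K}^2)\le\sum_{r=1}^t\Big(\frac{2m}K\Big)^r\frac{\mathbb EJ^r}{r!}\le C(4m/k)^t\delta^2 .$$

This is (7).

For (8), let $F$ be $f$ minus its Hermite projection onto degrees at most $t$. By (6), the bracket in (8) equals $\mu_{A,K}F$. Since $Q_KF^2\le1$, equations (9) and (10) bound its second moment by

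$$\mathbb E|\rho|^{t+1}\le C\,(t+1)!\,K^{-(t+1)}\le C\big(2(t+1)/k\big)^{t+1}.\qquad∎$$

### A.3. Proof of Theorem 2

Cancelling low moments by a polynomial correction is an idea of Diakonikolas et al. (2017b), who apply it along one hidden direction. Bounding queries through their Hermite expansion, without a $\chi^2$ condition, is in the spirit of Diakonikolas et al. (2023).

Fix a typical $K$ and write $p=p_{A,K}$. For $x\sim Q_K$ independent of $A$, the value $p(x)$ is a polynomial of degree at most $2t$ in the Gaussian variables $(A,x)$. The choice of $t$ gives $(4q)^t\le m^{\zeta/2}$. By hypercontractivity and (7), for large $m$,

$$\big(\mathbb E_{A,x}|p(x)|^q\big)^{1/q}\le Cq^t(4q)^{t/2}\delta\le Cm^{3\zeta/4}\delta\le\varepsilon/e .$$

Since $q\ge\log^2m$ and $t\le\log m$,

$$\mathbb E_{A,x}(p(x)-\varepsilon)_+\le\varepsilon\,\mathbb E_{A,x}|p(x)/\varepsilon|^q\le e^{-q}\le m^{-t}. \tag{11}$$

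Define the signed measure

$$\xi=\big(\varepsilon-(1-\varepsilon)p\big)\,Q_K .$$

It has total mass $\varepsilon$, because $Q_Kp=0$. Let $\xi_+$ be its positive part and $s$ the mass of its negative part. By (11), $\mathbb E_As\le m^{-t}$. The outlier law

$$\nu_{A,K}=\xi_+/(\varepsilon+s)$$

is a probability measure, and $|\varepsilon\nu_{A,K}f-\xi f|\le2s$ whenever $|f|\le1$. Moreover,

$$(1-\varepsilon)\mu_{A,K}f+\xi f-Q_Kf=(1-\varepsilon)\Big[\mu_{A,K}f-Q_K\big((1+p)f\big)\Big]. \tag{12}$$

For atypical $K$ put $\nu_{A,K}=Q_K$. Let $\pi_K$ be the probability that exactly $K$ coefficients are nonzero. The atypical values have total probability at most $2e^{-k/8}$. Set

$$Q=\sum_K\pi_KQ_K,\qquad \mu'_A=(1-\varepsilon)\mu_A+\varepsilon\sum_K\pi_K\nu_{A,K}.$$

By (8), (12) and $k\ge\sqrt m$, for large $m$,

$$\mathbb E_A|\mu'_Af-Qf|\le C\Big(\frac{2(t+1)}{\sqrt m}\Big)^{(t+1)/2}+2m^{-t}+4e^{-k/8}\le m^{-t/5}.$$

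This proves (5).

Now fix the internal randomness of an SQ algorithm, and run it with the answer $Qf$ to each query $f$. Its queries and its output $D$ then do not depend on $A$. By (5) and Markov's inequality, each answer is invalid for $\mu'_A$ with probability at most $m^{-2t/15}$. So all answers are valid with probability at least $1-m^{-t/15}$.

Finally, each $\bar A_j$ is uniform on the sphere and independent of $D$. Hence

$$\mathbb P\big(\max_{i,j}|\langle D_i,\bar A_j\rangle|>m^{-1/3}\big)\le2d^2e^{-m^{1/3}/2}=o(1).\qquad∎$$

### A.4. Proof of Lemma 2

Random contraction of a tensor is standard; see Ma et al. (2016) and Schramm & Steurer (2017). The comparison of spectral projections below is a form of an argument of Connes (1976).

*Orthogonalization.* Let $U$ have columns $A_j^{\otimes L/4}$. By (3),

$$\|U^\top U-I\|\le m^{-1/3}\log m+dm^{-L/12}\le m^{-1/4}.$$

The matrix $\tilde U=U(U^\top U)^{-1/2}$ has orthonormal columns $u_j$, and $\|U-\tilde U\|\le m^{-1/4}$. Apply $U^{\otimes4}-\tilde U^{\otimes4}$ to the tensor $\sum_je_j^{\otimes4}$, which has norm $\sqrt d$. This shows that $\sum_jA_j^{\otimes L}$ is within $5m^{-1/4}\sqrt d$ of $\sum_ju_j^{\otimes4}$. Viewing $T$ as a tensor of order four, we get

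$$\Big\|T-\sum_ju_j^{\otimes4}\Big\|^2\le\beta^3d,\qquad\beta=m^{-c_1},$$

for some constant $c_1>0$.

*One random split.* Contract two modes of $T$ with a standard Gaussian matrix and symmetrize, obtaining a matrix $Z$. The same operation on $\sum_ju_j^{\otimes4}$ gives $Z^\circ=\sum_jg_ju_ju_j^\top$, with independent standard Gaussian $g_j$. We have $\mathbb E\|Z-Z^\circ\|_F^2\le\beta^3d$.

Let $P$ and $P^\circ$ be the spectral projections of $Z$ and $Z^\circ$ for the interval $(1,\infty)$. In terms of orthonormal eigenpairs $(z_i,y_i)$ and $(z_j^\circ,y_j^\circ)$,

$$\|P-P^\circ\|_F^2=\sum_{i,j}\big(1_{\{z_i>1\}}-1_{\{z_j^\circ>1\}}\big)^2\langle y_i,y_j^\circ\rangle^2\le\#\{j:|g_j-1|\le\beta\}+\beta^{-2}\|Z-Z^\circ\|_F^2 .$$

Therefore $\mathbb E\|P-P^\circ\|_F^2\le2\beta d$.

*Many splits.* Repeat this independently $R=\lceil20\log d\rceil$ times. For $s\in\{0,1\}^R$, let $M_s$ be the ordered product whose $i$-th factor is $P_i$ if $s_i=1$, and $I-P_i$ otherwise. Define $M_s^\circ$ likewise. There are only polynomially many strings $s$.

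Multiplying a matrix, on either side, by a projection and by its complement preserves the sum of squared Frobenius norms. Replacing one factor at a time therefore gives

$$\Big(\sum_s\|M_s-M_s^\circ\|_F^2\Big)^{1/2}\le\sqrt2\sum_{i=1}^R\|P_i-P_i^\circ\|_F .$$

Thus $E:=\sum_s\|M_s-M_s^\circ\|_F^2$ has expectation at most $4R^2\beta d$, and $E\le\beta^{1/2}d$ with high probability.

Let the string $s(j)$ record the repetitions in which $g_j>1$. With probability at least $1-d^2(0.85)^R=1-o(1)$, these strings are distinct and nonzero. In that case $M^\circ_{s(j)}=u_ju_j^\top$, and $M_s^\circ=0$ for every other nonzero $s$.

*Output.* Select the $d$ nonzero strings with the largest $\|M_s\|_F$. Reshape each selected $M_s$ into an $m\times m^{L/2-1}$ matrix and output its top left singular vector.

Pair each unselected $s(j)$ with a distinct selected string that is not of this form. The two Frobenius errors in a pair sum to at least $1$. So at most $2E$ of the strings $s(j)$ are unselected.

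For a selected $s(j)$, the reshaped matrix is within

$$\eta_j=\|M_{s(j)}-M^\circ_{s(j)}\|_F+O(m^{-1/4})$$

of $\bar A_jy^\top$, for a unit vector $y$. Its top left singular vector $x$ satisfies $1-\eta_j\le|\langle x,\bar A_j\rangle|+\eta_j$. Hence $1-\langle x,\bar A_j\rangle^2\le4\eta_j$. Averaging over $j$ gives $\operatorname{err}(\hat D)=O(\beta^{1/4}+m^{-1/4})$. ∎

### A.5. Proof of Theorem 3

Reweighting a sample to control its largest eigenvalue is due to Diakonikolas et al. (2016). The additional input here is (7). We may assume $\zeta\le1$ and $\varepsilon=m^{-\zeta}\delta$. Put $r=\lceil(\gamma+2)/\zeta\rceil$, so that $\varepsilon^{-1/(2r)}\le m^{\zeta/4}$.

*Moments of the clean sample.* Apply Lemma 1 with the constant degree $t=2rL$. Since $m/k=m^{o(1)}$, Markov's inequality shows that with high probability

$$\sum_{K\text{ typical}}\pi_K\|p_{A,K}\|_{L^2(Q_K)}\le m^{o(1)}\delta .$$

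Let $F=\langle u,\phi\rangle$ with $\|u\|=1$. For typical $K$ we have $Q_KF^2=v_K^L\le3^L$. By hypercontractivity, $\|F^j\|_{L^2(Q_K)}\le C$ for all $j\le2r$.

Under (3), all moments of $\mu_A$ of any fixed degree are polynomially bounded. By the Cauchy–Schwarz inequality, atypical $K$ therefore contribute an exponentially small amount to such moments. Put $v=\sum_{K\text{ typical}}\pi_Kv_K^L$. Using (6) and Cauchy–Schwarz again, uniformly in $u$,

$$|\mu_AF^2-v|\le m^{o(1)}\delta,\qquad \mu_AF^{2r}\le m^{o(1)}.$$

Take $n$ to be a sufficiently large power of $m$, and apply Chebyshev's inequality to each monomial of degree at most $t$. With high probability, for some $1\le W=m^{o(1)}$ and all unit $u$,

$$\Big|\frac1n\sum_iF(X_i)^2-v\Big|\le W\delta,\qquad \frac1n\sum_iF(X_i)^{2r}\le W,\qquad \Big|\frac1n\sum_iF(X_i)-\mu_AF\Big|\le\frac\delta m. \tag{13}$$

*Effect of the outliers.* The indicator of the uncorrupted points is feasible in step 1. So the computed weights satisfy

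$$\frac1n\sum_iw_iF(X_i')^2\le v+2W\delta .$$

Let $\tilde w_i=w_i$ at uncorrupted indices, and $\tilde w_i=0$ elsewhere. Then $\sum_i(1-\tilde w_i)\le2\varepsilon n$. Hölder's inequality and (13) give

$$\frac1n\sum_i(1-\tilde w_i)|F(X_i)|^j\le2W\varepsilon^{1-j/(2r)},\qquad j=1,2. \tag{14}$$

From (13) and (14) with $j=2$,

$$\frac1n\sum_{i\text{ corrupted}}w_iF(X'_i)^2\le3W\delta+2W\varepsilon^{1-1/r}.$$

The corrupted points have total weight at most $\varepsilon n$. Apply Cauchy–Schwarz to them, use (14) with $j=1$ for the discarded clean weight, and take the supremum over $u$:

$$\Big\|\frac1n\sum_iw_i\phi(X_i')-\mu_A\phi\Big\|\le CW\big(\sqrt{\varepsilon\delta}+\varepsilon^{1-1/(2r)}\big)+\frac\delta m\le m^{-\zeta/3}\delta. \tag{15}$$

*The mean of the features.* For distinct $i_1,\dots,i_L$ the noise averages out, and

$$\mu_A(x_{i_1}\cdots x_{i_L})=\sum_{j_1,\dots,j_L}\mathbb E[a_{j_1}\cdots a_{j_L}]\,A_{i_1j_1}\cdots A_{i_Lj_L}.$$

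The constant tuples $(j,\dots,j)$ give $\theta$ times the corresponding entry of $T^*=\sum_jA_j^{\otimes L}$.

The monomials in $A$ in this sum are orthogonal and have variance $m^{-L}$. A tuple with $s$ distinct values has coefficient $0$ or $\theta^s$. So the vector contributed by the nonconstant tuples has expected squared norm at most

$$C\sum_{s=2}^L(d\theta^2)^s=O(\delta^4).$$

Let $T^*_{\rm off}$ be $T^*$ with the entries at repeated indices set to zero. Since $\delta^2/\theta^2=d$ and $\delta\le m^{-c}$, the last bound and (15) give $\|T-T^*_{\rm off}\|^2\le m^{-c}d$ with high probability.

Finally,

$$\mathbb E\|T^*-T^*_{\rm off}\|^2=d\,\mathbb E\|A_1\|^{2L}+d(d-1)\,\mathbb E\langle A_1,A_2\rangle^L-d\prod_{i=0}^{L-1}\Big(1-\frac im\Big)=O\big(d/m+d^2m^{-L/2}\big).$$

This is $O(d/m)$. By Markov's inequality, $T$ satisfies the hypothesis of Lemma 2 with high probability. ∎

### A.6. Proof of Theorem 4

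We use the following result (Diakonikolas et al., 2017a, Theorem 3.2; Steinhardt et al., 2018; the high-probability form is in Diakonikolas et al., 2020).

*There is an absolute $\varepsilon_0>0$ with the following property. Let $0<\varepsilon'\le\varepsilon_0$, and let a distribution on $\mathbb R^N$ have covariance at most $s^2I$. From an $\varepsilon'$-corrupted sample of size $\operatorname{poly}(N/\varepsilon')$, its mean can be estimated in polynomial time with error $O(s\sqrt{\varepsilon'})$, with probability tending to one as $N\to\infty$.*

Let $L\ge L_0$ be a multiple of $4$ such that

$$L\le\log m,\qquad L^{5L}\le m^{\min\{1/4,\ \gamma-1\}}. \tag{16}$$

Put $\omega=e^{2\pi\mathrm i/L}$. Split the sample into groups of $L$ points, and from each group form

$$Y=\sum_{l=1}^L\omega^lX_l .$$

At most a fraction $L\varepsilon$ of the groups is corrupted. We estimate the mean of $\operatorname{Re}Y^{\otimes L}$. This use of roots of unity is the cumulant formula of Good (1975).

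For a clean group, $Y=\sum_jz_jb_j$, where $b_j$ runs over the columns of $A$ and the $m$ coordinate vectors. The complex coefficients $z_j$ are independent. Each has a law invariant under multiplication by $\omega$, as one sees by permuting the $L$ samples cyclically. Hence

$$\mathbb E\,z_j^{\,r}\,\bar z_j^{\,r'}=0\qquad\text{unless } r\equiv r'\pmod L. \tag{17}$$

*Mean.* By (17), $\mathbb EY^{\otimes L}=\sum_j(\mathbb Ez_j^L)\,b_j^{\otimes L}$. The cumulants of $z_j$ of orders $1,\dots,L-1$ vanish, so $\mathbb Ez_j^L$ equals its $L$-th cumulant. This is zero for the noise coordinates. For the columns of $A$ it is $Lc_L$, where $c_L$ is the $L$-th cumulant of $a_1$.

The moment–cumulant formula gives $|c_L-\theta|\le L^{2L}\theta^2$. By (16), $c_L\ge\theta/2$ for large $m$. Thus

$$\mathbb EY^{\otimes L}=Lc_LT^*,\qquad T^*=\sum_jA_j^{\otimes L},$$

and $c_L$ is known.

*Covariance.* Let $\Psi$ be a real symmetric tensor of norm at most one, and expand $\langle\Psi,Y^{\otimes L}\rangle$ into monomials of degree $L$ in $z$. Distinct monomials are uncorrelated. This follows from (17), except for two pure powers $z_i^L$ and $z_j^L$, which are independent.

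Each monomial arises from at most $L!$ ordered tuples. Therefore

$$\operatorname{Var}\langle\Psi,Y^{\otimes L}\rangle\le L!\sum_{j_1,\dots,j_L}\mathbb E|z_{j_1}\cdots z_{j_L}|^2\,\langle\Psi,b_{j_1}\otimes\dots\otimes b_{j_L}\rangle^2 .$$

Group the tuples by the partition $\Pi$ of $\{1,\dots,L\}$ into sets of equal indices, and factor the expectation. All terms are nonnegative, so we may then drop the requirement that different blocks carry different indices. This gives

$$\operatorname{Var}\langle\Psi,Y^{\otimes L}\rangle\le L!\sum_\Pi\prod_{S\in\Pi}\|\Sigma_{|S|}\|,\qquad \Sigma_r=\sum_j\mathbb E|z_j|^{2r}\,b_j^{\otimes r}(b_j^{\otimes r})^\top. \tag{18}$$

For the columns of $A$, Minkowski's inequality gives $\mathbb E|z_j|^{2r}\le L^{2r}\theta$. By (3), the Gram matrix $(\langle A_i,A_j\rangle^r)_{i,j}$ has norm at most $5d/m$ when $r=1$. For $2\le r\le L$, its absolute row sums are at most

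$$2+m^{-(r-2)/3}\max_j\|A^\top A_j\|^2\le2+10\,m^{-(r-2)/3}d/m .$$

The noise coordinates contribute at most $r!(L\sigma^2)^r\le L^{2r}\kappa^r$ to $\|\Sigma_r\|$. Since $\theta d/m=\kappa$ and $m^{-1/3}\le\kappa^{1/2}\le1$,

$$\|\Sigma_r\|\le13L^{2r}\max\{\theta,\kappa^{r/2}\}.$$

There are at most $L^L$ partitions, and $L\ge13$. So (18) bounds the covariance of $\operatorname{Re}Y^{\otimes L}$ by $s^2I$, with

$$s^2=L^{5L}\max\{\theta,\kappa^{L/2}\}.$$

*Conclusion.* Suppose $L\varepsilon\le\varepsilon_0$. Estimate the mean robustly and divide by $Lc_L$. As $\theta^2d=\delta^2$, the result $T$ satisfies, with high probability,

$$\|T-T^*\|^2\le Cd\cdot\frac{\varepsilon L^{5L}\max\{\theta,\kappa^{L/2}\}}{\delta^2}. \tag{19}$$

In both parts of the theorem we may take $\varepsilon$ equal to its stated upper bound, so that $1/\varepsilon$ is polynomial in $m$.

For (i), take $L=L_0$. The right side of (19) is $O(m^{-\zeta}d)$.

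For (ii), take $L=L_0\lceil\ell\rceil$. Since $\ell\le\log m/(C\log\log m)$, condition (16) holds when the constant $C$ in the theorem is large enough. Also $\kappa^{\ell}=1/m$, so $\kappa^{L/2}\le m^{-L_0/2}\le\theta$. Since $\theta/\delta^2=1/k$, the right side of (19) is $O(dm^{1/4}/k)=O(m^{-1/4}d)$.

In both cases Lemma 2 applies, and the time and sample size are $m^{O(L)}$. ∎
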